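# A QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR PREEMPTIVE SCHEDULING OF TREES WITH CONTROLLABLE PROCESSING TIMES ON UNIFORM MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trade-off between the makespan and the total compression cost for preemptive jobs whose precedence constraints form an in-forest or an out-forest. The machines are uniform, and their number $m$ is part of the input. Our main algorithm allows release dates and approximates the whole efficient frontier within a factor of $1+\varepsilon$ in makespan, with no loss in cost. Its running time is $m^{O_\varepsilon(\log\log m)}$ times a fixed polynomial, and is polynomial for fixed $\varepsilon$ if the number of distinct speeds is bounded. For equal release dates, a second algorithm is polynomial for fixed $\varepsilon$ with arbitrary speeds, and loses $3+\varepsilon$ in makespan and $1+\varepsilon$ in cost. To our knowledge, these are the first approximation scheme and the first constant ratio for this model even with fixed processing times, where the best known ratio was $O(\log m/\log\log m)$. We also prove that the exact problem with controllable processing times is NP-hard on three identical machines.

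**Key words.** parallel machine scheduling, controllable processing times, bicriteria problems, precedence constraints, approximation schemes

**AMS subject classifications.** 90B35, 68W25, 90C27

## 1. Introduction.

We consider preemptive scheduling in which jobs can be shortened at a cost and must wait for one another. A set $N=\{1,\ldots,n\}$ of jobs is to be processed on machines $M_1,\ldots,M_m$ with speeds $s_1\ge\cdots\ge s_m>0$. At most $n$ machines are ever needed, so we take $m\le n$. The processing amount $p(j)$ of job $j$ is selected from an interval $[l(j),u(j)]$, where $l(j)>0$. For given weights $w(j)\ge0$, the selection incurs the *total compression cost*

$$W=\sum_{j\in N}w(j)\bigl(u(j)-p(j)\bigr).$$

A job may be interrupted and moved between machines. At any moment each job occupies at most one machine and each machine holds at most one job. Job $j$ may start only after its release date $r(j)\ge0$ and after all its predecessors are complete. The precedence graph is either an *out-forest*, where each job has at most one immediate predecessor, or an *in-forest*, where each job has at most one immediate successor. All data are rational, and $|I|$ is the input length.

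Our two criteria are $W$ and the makespan $C_{\max}$. With $x(j)=u(j)-p(j)$, the problem is denoted by

$$Q|tree,r(j),p(j)=u(j)-x(j),pmtn|(C_{\max},W).$$

A set of feasible schedules is an *$(\alpha,\gamma)$-approximate frontier* if, for every feasible schedule $S$, it contains a schedule with makespan at most $\alpha C_{\max}(S)$ and cost at most $\gamma W(S)$.

Two extreme cases of the time–cost trade-off are well understood. With precedence constraints and unlimited identical machines, it is the project crashing problem of Kelley [10]. With limited machines and independent jobs, Shioura, Shakhlevich, and Strusevich [17] compute the exact frontier in $O(n^2m)$ time. Their method relies on the fact that, for a given makespan, the feasible vectors of processing amounts form a submodular polyhedron intersected with a box; see [18] for a review of this methodology. We ask what can be achieved when both restrictions are present.

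Below we review the results on precedence constraints that are closest to ours. All of them assume fixed processing times.

On identical machines, forests can be scheduled optimally in polynomial time; see Muntz and Coffman [14], Gonzalez and Johnson [6], and Lawler [12]. Horvath, Lam, and Sethi [8] solve the preemptive problem on two uniform machines and give an $O(\sqrt m)$-approximation for $m$ machines.

For uniform machines and arbitrary precedence constraints, Chudak and Shmoys [4] obtain the ratio $O(\log m)$, and Li [13] improves it to $O(\log m/\log\log m)$. Their linear program also bounds the preemptive optimum from below. Constant ratios are known for chains [3, 20]. For forests with arbitrary speeds we know of no ratio better than the general one. Kumar et al. [11] give polylogarithmic ratios for forests on unrelated machines. The survey [16] covers exact algorithms, and the recent exact algorithm of Jansen [9] concerns unit jobs on a fixed number of identical machines.

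Table 1 lists our results. The subscript in $O_\varepsilon$ indicates dependence on $\varepsilon$, and $\kappa$ is the number of distinct speeds. All algorithms are deterministic. The dependence on $\varepsilon$ is large, and we do not try to reduce it.

TABLE 1. *Results for in-forests and out-forests.*

| Machines | Release dates | Previously known (fixed times) | This paper (controllable times) |
|---|---|---|---|
| Uniform | Allowed | Ratio $O(\log m/\log\log m)$ [13] | $(1+\varepsilon,1)$-frontier in $m^{O_\varepsilon(\log\log m)}\lvert I\rvert^{O(1)}$ time |
| Uniform, $\kappa$ speeds | Allowed | Ratio $O(\kappa)$ [4] | $(1+\varepsilon,1)$-frontier in $f(\varepsilon,\kappa)\lvert I\rvert^{O(1)}$ time |
| Uniform | Zero | Ratio $O(\log m/\log\log m)$ [13] | $(3+\varepsilon,1+\varepsilon)$-frontier in $f(\varepsilon)\lvert I\rvert^{O(1)}$ time |
| Three identical | Zero | Polynomial [14] | NP-hard |

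The main step is a structural statement, Theorem 1. For a forest, the capacity constraints need not be imposed at every moment. Up to a factor of $1+O(\varepsilon)$, it is enough to impose $O_\varepsilon(\log m)$ constraints on average loads, regardless of the number of jobs.

Several of our tools are borrowed. Grouping machines by speed and decomposing into longest paths come from [3, 4]. Random delays followed by stretching overloaded intervals come from job shop scheduling [1, 19]. We also use an energy increment argument as in [5], and the trimming of Pareto sets as in [15]. The new ingredient is a decomposition by height thresholds that move with time. It lets the upper and lower parts of a forest run simultaneously without competing for the same group of machines.

Section 2 introduces a relaxation of schedules and its basic properties. Section 3 proves the structural theorem. Sections 4 and 5 present the two algorithms, section 6 proves NP-hardness, and section 7 concludes.

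## 2. General principles.

Throughout, $\varepsilon\le1/10$ and $1/\varepsilon$ is an integer. The constants in $O(\varepsilon)$ are absolute, and we write $z^+=\max\{z,0\}$. We work with out-forests; in-forests are handled later by reversing time.

Let $S_v=s_1+\cdots+s_{\min\{v,m\}}$. Independent jobs can be processed in an interval of length $t$ if and only if

$$\sum_{j\in X}p(j)\le tS_{|X|}\quad\text{for every set }X\text{ of jobs}, \tag{1}$$

and a schedule can then be found in polynomial time [7]. The right-hand side is the rank function used in [17] for a common release date. We first replace (1) by a few inequalities that are additive over the jobs.

Group the indices $v\in\{1,\ldots,m\}$ by the value of $\lfloor\log_{1+\varepsilon}(S_v/s_1)\rfloor$. For the largest index $v$ of each group, form a pair $(c,\theta)$ as follows. Put $c=S_v$. If $v=m$, put $\theta=0$; otherwise obtain $\theta$ by rounding $s_{v+1}$ up to the nearest number $s_1(1+\varepsilon)^{-i}$ with integer $i\ge0$. Among pairs with equal $\theta$, keep the one with the least $c$.

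The remaining pairs $(c_k,\theta_k)$, $1\le k\le K$, are called *classes* and are numbered so that $\theta_1>\cdots>\theta_K=0$. By construction,

$$K\le1+\min\{\kappa,\log_{1+\varepsilon}m\},\qquad c_1\ge s_1,$$

$$c_{k+i}\ge(1+\varepsilon)^{i-1}c_k,\qquad \theta_{k+i}\le(1+\varepsilon)^{-i}\theta_k. \tag{2}$$

Define

$$b_k=\frac1{c_k}\sum_{h=1}^m(s_h-\theta_k)^+\le1,\qquad B_k=b_k+3\varepsilon\le2.$$

For every $v\ge1$ there is a class $k$ with

$$c_k\le(1+\varepsilon)S_v,\qquad v\theta_k+c_kb_k\le(1+\varepsilon)^2S_v. \tag{3}$$

For $v\ge m$, take $k=K$. Otherwise let $v'$ be the largest index in the group of $v$, and take the class with the same $\theta$ as the pair of $v'$. Then $c_k\le S_{v'}\le(1+\varepsilon)S_v$, and

$$v\theta_k+c_kb_k\le\sum_{h\le v'}\max\{s_h,\theta_k\}\le(1+\varepsilon)S_{v'}.$$

A *plan* gives each job a piecewise-constant processing rate $\rho_j(t)\in[0,s_1]$. It must respect the precedence constraints, but it ignores the machines. Its *load* on class $k$ is

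$$a_k(t)=\frac1{c_k}\sum_{j\in N}\bigl(\rho_j(t)-\theta_k\bigr)^+.$$

A feasible schedule is a plan with $a_k(t)\le b_k$ for all $k$ and $t$. The next lemma is an approximate converse.

LEMMA 1. *For a plan that starts at time zero or later, let*

$$\zeta(t)=\max_k\bigl(a_k(t)-b_k\bigr)^+,\qquad \Phi(t)=(1+\varepsilon)^2\int_0^t(1+\zeta).$$

*Subdivide time into intervals on which all rates are constant. In polynomial time one can construct a feasible schedule that moves the processing of each such interval $[t',t'']$ into $[\Phi(t'),\Phi(t'')]$.*

*Proof.* The jobs with a positive rate in one interval are independent. For a set $X$ of $v$ such jobs and the class $k$ from (3),

$$\sum_{j\in X}\rho_j\le v\theta_k+c_ka_k\le(1+\varepsilon)^2(1+\zeta)S_v.$$

Hence (1) holds for the stretched interval. □

Divide time into *slots* of length $\Delta$. A plan is *slotted* if its rates are constant on each slot. The processing of one job in one slot, if positive, is an *operation*. The operations form an out-forest, and the slots strictly increase along each of its paths.

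We often use two consequences of the convexity of $(\rho-\theta)^+$. Averaging a rate over an interval does not increase the integral of its load. Dividing a rate by $z\ge1$ divides its load by at least $z$.

LEMMA 2. *Every plan can be replaced by a slotted plan in which each job occupies consecutive slots at rates that are positive multiples of $\varepsilon s_1/n$. Each job receives at least its former amount, starts no earlier, and ends at most $(n+1)\Delta$ later. For slot boundaries $t'<t''$, the new loads $a'_k$ satisfy*

$$\int_{t'}^{t''}a'_k\le\int_{t'-n\Delta}^{t''}a_k+\varepsilon(t''-t').$$

*Proof.* Average the rate of each job over every slot from its first to its last, and round up to a positive multiple of $\varepsilon s_1/n$. Rounding adds at most $\varepsilon$ to each load. Then postpone each job by as many slots as its depth, where roots have depth 1. This restores the precedence constraints. □

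Fix a set $\mathcal K$ of classes. For a vector function $f=(f_k)_{k\in\mathcal K}$, put

$$|f|(t)=\max_{k\in\mathcal K}|f_k(t)|,\qquad \|f\|^2=\sum_{k\in\mathcal K}\int f_k^2.$$

If $f$ vanishes outside an interval of length $D$, then $\int|f|\le\sqrt D\,\|f\|$.

The *weight* of a set of operations is the integral of its load, summed over $\mathcal K$. An operation is *$\eta$-heavy* if it has, together with all its successors, weight greater than $\eta$. The heavy operations form a forest that is closed under taking predecessors. If the total weight is at most $V$, this forest has at most $V/\eta$ leaves, since its leaves root disjoint subtrees. The other operations form *light trees*, each of weight at most $\eta$.

LEMMA 3. *Suppose that a slotted plan has total weight at most $V$, and that each of its trees has weight at most $\eta$. Let $\sigma>0$, and let $\Lambda$ be a positive multiple of $\Delta$. One can postpone each operation by at most $\Lambda+\eta/\sigma$, increasing no rate, so that the new loads have the form $\bar a_k+e_k$, $k\in\mathcal K$, with*

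$$\bar a_k(t)\le\frac1\Lambda\int_{t-\Lambda-\eta/\sigma}^{t+\Delta}a_k,\qquad \|e\|^2\le\sigma V.$$

*The time required is polynomial in the size of the plan and the number of slots involved.*

*Proof.* Treat each tree separately. Suppose that its load in some slot, summed over $\mathcal K$, equals $\alpha>\sigma$. Replace this slot by $z=\lceil\alpha/\sigma\rceil$ slots, divide the rates of the tree in it by $z$, and push the later operations of the tree back accordingly. The added time is at most $\alpha\Delta/\sigma$, so the total delay is at most $\eta/\sigma$. Now the load of each tree on each class is always at most $\sigma$, and no load integral has increased.

Shift the trees independently, each by a uniformly random element of $\{0,\Delta,\ldots,\Lambda-\Delta\}$. Let $\bar a_k$ be the expected load. It is an average of the slowed load over an interval of length $\Lambda$, which gives the first inequality. By independence, the variance of the load is at most $\sigma\bar a_k(t)$. Therefore $\mathbb E\|e\|^2\le\sigma V$.

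The conditional expectation of $\|e\|^2$ can be computed exactly when some shifts are fixed. We fix the shifts one at a time without increasing it. □

## 3. Uniform machines: From average loads to schedules.

In this section we turn a plan with acceptable average loads into a schedule. We first treat two special situations and then reduce the general one to them.

Call a plan *$\beta$-regular* on $\mathcal K$ if

$$\int_Ja_k\le B_k(|J|+\beta)$$

for every interval $J$ and every $k\in\mathcal K$. Its *overload* on $\mathcal K$ is

$$\int\max_{k\in\mathcal K}(a_k-B_k)^+.$$

In the first situation, every class has a large capacity compared with the number of classes.

LEMMA 4. *Let $|\mathcal K|\le L$, and suppose that $c_k\ge4L^2s_1/\varepsilon^5$ for all $k\in\mathcal K$. Consider a slotted plan within $[0,1+\varepsilon]$ that is $\varepsilon^2$-regular on $\mathcal K$ and whose slot length divides $\varepsilon^2$. In polynomial time it can be transformed, increasing no rate, into a plan within $[0,1+3\varepsilon]$ with overload $O(\varepsilon)$ on $\mathcal K$.*

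*Proof.* The total weight is at most $4L$. Put $\sigma=\varepsilon^2/L$, $\eta=\varepsilon^2\sigma$, and $\Lambda=\varepsilon$.

Leave the $\eta$-heavy operations in place. Their forest has at most $4L^2/\varepsilon^4$ leaves, so at most that many of them run at once. Their load on each class of $\mathcal K$ is therefore at most $\varepsilon$.

Apply Lemma 3 to the light trees. They are only postponed, so precedence is preserved. Regularity gives $\bar a_k\le B_k(1+3\varepsilon)$, and $\|e\|\le2\varepsilon$. The bounds on the length and the overload follow. □

In the second situation the capacities are arbitrary, but the plan is regular on a much finer scale. For an integer $L\ge1$, define

$$\delta=\frac{\varepsilon^5}{16L^3},\qquad \beta(L)=\delta^{16L/\varepsilon^2}.$$

LEMMA 5. *Let $|\mathcal K|\le L$. Consider a slotted plan within $[0,1]$ that is $\beta(L)$-regular on $\mathcal K$ and whose slot length divides $\varepsilon\beta(L)$. In polynomial time it can be transformed into a plan within $[0,1+3\varepsilon]$ with overload $O(\varepsilon)$ on $\mathcal K$.*

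*Proof.* The total weight is at most $4L$. We begin by finding a scale at which the averaged load of the heavy operations changes slowly.

Put $\sigma=\varepsilon^2/L$ and $\Gamma_i=\delta^i$ for $0\le i\le16L/\varepsilon^2$. Divide the time axis into *frames* of length $\Gamma_i$; these partitions are nested. For $i\ge1$, let $H_i$ be the set of $\eta_i$-heavy operations, where $\eta_i=\varepsilon^2\sigma\Gamma_{i-1}$. Put $H_0=\emptyset$.

Let $h^i$ be the load vector of $H_i$, and obtain $g^i$ by averaging $h^i$ over each frame of length $\Gamma_i$. By regularity, $0\le g^i_k\le4$, and so $\|g^i\|^2\le16L$. Since $H_{i-1}\subseteq H_i$ and $g^{i-1}$ is constant on the frames of both lengths,

$$\langle g^{i-1},g^i\rangle=\langle g^{i-1},h^i\rangle\ge\langle g^{i-1},h^{i-1}\rangle=\|g^{i-1}\|^2.$$

Consequently $\|g^i-g^{i-1}\|^2\le\|g^i\|^2-\|g^{i-1}\|^2$. The right-hand sides sum to at most $16L$, so some $i\ge1$ satisfies

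$$\|g^i-g^{i-1}\|\le\varepsilon. \tag{4}$$

Fix this $i$. Write $H,h,g,\eta,\Gamma$ for the objects with index $i$, and put $\tilde g=g^{i-1}$ and $\Lambda=\varepsilon\Gamma_{i-1}$. Then

$$\eta/\sigma=\varepsilon\Lambda,\qquad \beta(L)\le\Gamma=\frac{\varepsilon\eta}{16L^2}\le\frac{\varepsilon\Lambda}4.$$

From now on, a frame has length $\Gamma$.

*Heavy operations.* Partition $H$ into at most $4L/\eta$ directed paths, each ending at a leaf of $H$. Call a frame *bad* if it contains the first operation of one of these paths. Leave $H$ unchanged in the bad frames. Each frame carries weight at most $4L\Gamma$, so the bad frames carry at most $16L^2\Gamma/\eta=\varepsilon$ in total.

In any other frame, operations from different paths are independent. Indeed, if one preceded the other, the first operation of the later path would lie in that frame too. We may therefore run the operations of each path in the frame consecutively, at one constant rate throughout the frame. By convexity, the load of $H$ in this frame is now at most $g$.

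*Light trees.* Apply Lemma 3 to the light trees, and then postpone them by a further $\Gamma$. Every heavy operation has stayed in its frame, so precedence is preserved. The new plan ends by $1+\Gamma+\Lambda+\varepsilon\Lambda\le1+3\varepsilon$.

Let $J(t)$ be the union of the frames that meet $[t-\Gamma-\Lambda-\varepsilon\Lambda,\,t]$. Then $J(t)$ contains $[t-\Lambda,t]$, and $|J(t)|+\beta(L)\le(1+2\varepsilon)\Lambda$. Moreover, $h$ and $g$ have the same integral over $J(t)$. Write $(Mf)(t)$ for the average of $f$ over $[t-\Lambda,t]$.

Apart from a term $e$ with $\|e\|\le2\varepsilon$, the load of the light trees on class $k$ at time $t$ is at most

$$\frac1\Lambda\int_{J(t)}(a_k-h_k)\le B_k+4\varepsilon-(Mg_k)(t).$$

Adding the load of $H$, we see that the overload is at most $O(\varepsilon)+\int|g-Mg|$.

By (4), both $\int|g-\tilde g|$ and $\int|M(g-\tilde g)|$ are at most $\varepsilon$. The function $\tilde g-M\tilde g$ is bounded by 4. It vanishes except within time $\Lambda$ after a multiple of $\Gamma_{i-1}$ in $[0,1]$, that is, on a set of measure at most $2\varepsilon$. Hence $\int|g-Mg|\le10\varepsilon$. □

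Lemma 5 applied to all classes would need too fine a scale, while Lemma 4 does not apply to the first classes. We will use Lemma 5 for $O_\varepsilon(\log\log K)$ classes only, and Lemma 4 twice for the rest.

Put $T=1/\varepsilon$. Let $G$ be the least integer with

$$\lambda:=(1+\varepsilon)^{-G}\le\varepsilon^3/4.$$

Let $Y(L)$ be the least integer $Y$ with $(1+\varepsilon)^{Y-1}\ge4L^2/\varepsilon^5$. By (2), every class $k>Y(L)$ satisfies the capacity assumption of Lemma 4. Define

$$K''=Y(K),\qquad L_1=\min\{K,K''+2TG\},\qquad K'=Y(L_1),\qquad L_0=K'+2TG.$$

Note that $K'\le K''$.

For each class $k$, divide $[0,1]$ into *windows* of length

$$\tau_k=\begin{cases}\varepsilon\beta(L_0)/2&\text{if }k\le L_0,\\ \varepsilon^3/4&\text{if }k>L_0.\end{cases}$$

Take the slot length $\Delta=\varepsilon^2\beta(L_0)/(2n)$. It divides all window lengths, and $n\Delta\le\varepsilon\tau_k$ for every $k$. Since $L_0=O_\varepsilon(\log\log(K+16))$ and $1/\beta(L_0)=2^{O_\varepsilon(L_0\log L_0)}$, we have

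$$\sum_{k=1}^K1/\tau_k=O_\varepsilon(K),\qquad 1/\Delta=O_\varepsilon(nK). \tag{5}$$

A slotted plan within $[0,1]$ is *balanced* if the average of $a_k$ over every window of class $k$ is at most $B_k$. Such a plan is $2\tau_k$-regular on class $k$.

The *height* of an operation $o$ is the largest total processing amount on a path that starts with $o$. If $o$ has height $z$ and amount $y$, we regard it as covering the heights in $(z-y,z]$. Heights decrease along every path, and an operation can be cut at any height that it covers.

LEMMA 6. *In a balanced plan, the total amount at heights greater than $\theta_k$ is at most $2c_k$.*

*Proof.* Partition the operations into paths by joining each nonleaf to a child of greatest height. A path $P$ of total amount $y_P$ covers the heights in $(0,y_P]$, so it contributes $(y_P-\theta_k)^+$. Its operations occupy distinct slots in $[0,1]$. Hence, if $\rho(o)$ is the rate of operation $o$,

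$$(y_P-\theta_k)^+\le\sum_{o\in P}\Delta\bigl(\rho(o)-\theta_k\bigr)^+.$$

Summing over the paths gives at most $c_k\int a_k\le2c_k$. □

Divide $[0,1]$ into $T$ *periods* of length $\varepsilon$. For period $i$, define two cut indices

$$k'_i=K'+(2(T-i)+1)G,\qquad k''_i=K''+(2(T-i)+1)G,$$

with the convention that $\theta_k=0$ for $k>K$. Each index decreases by $2G$ from one period to the next. Thus the corresponding height thresholds rise with time.

PROCEDURE CONVERT.

INPUT: A balanced plan

OUTPUT: A feasible schedule for the same processing amounts

**Step 1.** Cut the operations of each period $i$ into the three *cells* below. Each portion keeps its slot and becomes an operation of its cell. Associate with each cell the indicated set $\mathcal K$ of classes.

| Cell | Heights | Set $\mathcal K$ |
|---|---|---|
| Upper | $(\theta_{k'_i},\infty)$ | $k\le k'_i+G$ |
| Middle | $(\theta_{k''_i},\theta_{k'_i}]$ | $k'_i-G<k\le k''_i+G$ |
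| Lower | $(0,\theta_{k''_i}]$ | $k>k''_i-G$ |

**Step 2.** In a nonempty middle cell put $\theta=\theta_{k'_i-G}$, and in a nonempty lower cell put $\theta=\theta_{k''_i-G}$. Spread each operation of rate $\rho>\theta$ evenly over $\lceil\rho/\theta\rceil$ slots, and postpone its successors in the cell by the added time.

**Step 3.** Regard each cell as a separate plan, with time rescaled so that its period becomes $[0,1]$. Apply Lemma 5 to the upper cells and Lemma 4 to the others. Restore the time scale.

**Step 4.** Let *stage* $r$ be the interval $[rP,(r+1)P]$, where $P=(1+3\varepsilon)\varepsilon$. Place the upper, middle, and lower cells of period $i$ in stages $i$, $i+1$, and $i+2$, respectively.

**Step 5.** Apply Lemma 1 to the resulting plan, including the stage boundaries in the subdivision.

THEOREM 1. *For a balanced plan on an out-forest, Procedure Convert constructs a feasible schedule in time polynomial in $|I|$, $1/\Delta$, and the size of the plan. Every operation is processed no earlier than its slot and at most $O(\varepsilon)$ later.*

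*Proof.* We first check that Step 3 is valid. Cutting operations increases no load. An upper cell has at most $L_0$ classes in its set, all with the shorter windows. After rescaling it is $\beta(L_0)$-regular, as Lemma 5 requires.

The amount on any path of a middle cell is at most $\theta_{k'_i}\le\lambda\theta_{k'_i-G}$. In Step 2, an operation of amount $y$ adds time at most $y/\theta$. Thus nothing is postponed by more than $\lambda$, and no load integral increases. The same holds for a lower cell.

After rescaling, these cells lie within $[0,1+\varepsilon]$ and are regular with parameter at most

$$T(\varepsilon^3/2+\lambda+2\Delta)\le\varepsilon^2.$$

The set of a middle cell has at most $L_1$ classes, all with indices above $K'=Y(L_1)$. The set of a lower cell has at most $K$ classes, all with indices above $K''=Y(K)$. Hence Lemma 4 applies to both. Each cell then fits into a stage and, in the original time scale, has overload $O(\varepsilon^2)$ on its own set.

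Next we check precedence. Number the upper, middle, and lower levels by $0,1,2$. Along a path, the period cannot decrease. Neither can the level, because heights fall while the thresholds rise. The stage of a portion is its period plus its level. Therefore two portions on one path either belong to the same cell or lie in different stages in the correct order.

It remains to bound the overload of the combined plan. Stage $r$ contains at most three cells: the upper cell of period $r$, the middle cell of period $r-1$, and the lower cell of period $r-2$. Their sets of classes are disjoint, since

$$k'_r+G=k'_{r-1}-G,\qquad k''_{r-1}+G=k''_{r-2}-G.$$

By Step 2, a cell puts no load on classes with indices below its set.

Consider classes with indices above its set. By Lemma 6, the upper cell of period $i$ has total amount at most $2c_{k'_i}$. By (2), every class $k>k'_i+G$ has $c_k\ge c_{k'_i}/\lambda$. Hence the largest load of this cell on such classes has integral at most $2\lambda$. The same argument with $k''_i$ applies to a middle cell.

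The overload on all classes together is thus at most

$$3T\cdot O(\varepsilon^2)+2T\cdot2\lambda=O(\varepsilon).$$

Since $B_k-b_k=3\varepsilon$, the map in Lemma 1 satisfies $t\le\Phi(t)\le t+O(\varepsilon)$ throughout the plan. Finally, processing from period $i$ has been placed within $[iP,(i+3)P]$. This gives the stated bounds on its time. □

## 4. Uniform machines, different release dates: Approximation scheme.

By (5), a balanced plan is subject to only $O_\varepsilon(K)$ constraints that couple different branches of the forest. We find an inexpensive one by dynamic programming.

Consider a forest on $n'\ge2$ nodes, each of which must receive one of at most $A$ labels. Each edge has a list of permitted pairs of labels. A labeled node has a cost and $D$ nonnegative loads, and each of the $D$ total loads has a positive budget.

LEMMA 7. *Let $0<\xi\le1$. In time*

$$\bigl(2\xi^{-1}\log(2n'/\xi)\bigr)^{O(D)}$$

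*times a fixed polynomial in $n'$, $A$, and the input length, one can do one of the following: establish that no permitted labeling meets the budgets, or find a permitted labeling that meets them within a factor of $1+\xi$ and costs no more than any labeling that meets them exactly.*

*Proof.* Scale all budgets to 1, and add $\xi/(3n')$ to every load of every node. A labeling that met the budgets now has loads at most $1+\xi/3$.

A forest has a rooted binary tree decomposition of width at most 5 and depth $h=O(\log n')$, which can be computed in polynomial time [2]. Charge the cost and loads of each node to the highest bag that contains it. For each bag and each labeling of that bag, keep a list of permitted extensions to the nodes that occur in the bags below it. Build this list by combining consistent entries from the lists of the children.

Discard any entry with a load above $1+\xi$. Divide each load coordinate into the value zero and geometric intervals with ratio $1+\xi/(6h+6)$. Keep only the cheapest entry in each resulting box. Each coordinate has $O(\xi^{-1}h\log(2n'/\xi))$ intervals, which gives the running time.

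Take any labeling that meets the original budgets. By induction from the leaves, its restriction to each subtree is represented by an entry of no greater cost. Each level increases the loads by at most the box ratio. At the root they are at most $(1+\xi/3)^2\le1+\xi$, so the representing entries are never discarded for excessive load. □

We allow individual deadlines $d(j)\le d$, since they take the role of release dates when time is reversed. Choose the time unit so that $d=1/2$.

ALGORITHM TREESCHEME.

INPUT: An out-forest with release dates and deadlines

OUTPUT: A schedule, or a report that the deadlines cannot be met

**Step 1.** Compute the classes, the windows, and $\Delta$. Replace each job $j$ by a path of nodes $(j,t)$, one for each slot $t$ in $[0,1]$. Join the last node of a job to the first node of each of its children.

**Step 2.** A label of $(j,t)$ consists of the first and last slots of job $j$, its rate in slot $t$, and its cumulative amount through slot $t$. Rates are positive multiples of $\varepsilon s_1/n$, at most $s_1$, from the first slot to the last, and are zero elsewhere. Require that:

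- **(a)** successive labels of a job are consistent, and each child begins after the last slot of its parent;
- **(b)** job $j$ is processed within $[r(j),\,d(j)+(n+1)\Delta]$;
- **(c)** its total amount $\hat p(j)$ is at least $l(j)$.

**Step 3.** Charge the cost $w(j)(u(j)-\hat p(j))^+$ to the last node of job $j$. For each window of each class $k$, give the integral of $a_k$ over that window the budget $(b_k+2\varepsilon)\tau_k$. Apply Lemma 7 with $\xi=\varepsilon/2$, and report infeasibility if it finds no labeling.

**Step 4.** Apply Procedure Convert to the resulting plan. Set $p(j)=\min\{u(j),\hat p(j)\}$ and delete any surplus processing.

THEOREM 2. *Consider an in-forest or an out-forest with controllable processing times, release dates, and deadlines $d(j)\le d$. In $(K+1)^{O_\varepsilon(K)}|I|^{O(1)}$ time, one can either establish that the deadlines cannot be met or find a feasible schedule in which every job $j$ completes by $d(j)+\varepsilon d$. Its cost is no greater than that of any schedule that meets the deadlines.*

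*Proof.* Suppose first that the graph is an out-forest and that a schedule $S$ meets the deadlines. Apply Lemma 2 to $S$. The resulting plan defines a permitted labeling of cost at most $W(S)$. Since $n\Delta\le\varepsilon\tau_k$, the load in each window is at most

$$b_k(\tau_k+n\Delta)+\varepsilon\tau_k\le(b_k+2\varepsilon)\tau_k.$$

Thus Step 3 finds a labeling of cost at most $W(S)$.

Any labeling found in Step 3 is a balanced plan, because $(1+\varepsilon/2)(b_k+2\varepsilon)\le B_k$. By Theorem 1, the final schedule respects the release dates and exceeds each deadline by $O(\varepsilon)d$. Running the algorithm with a sufficiently small constant multiple of $\varepsilon$ gives the stated accuracy.

By (5), there are $O_\varepsilon(K)$ budgets. The numbers of nodes and labels are bounded by a fixed polynomial in $n$ times a function of $\varepsilon$. Lemma 7 therefore takes $(\log n+2)^{O_\varepsilon(K)}$ times a fixed polynomial, up to a factor depending only on $\varepsilon$ and $K$ that is within the claimed bound. The inequality $(\ln n)^z\le nz^z$, valid for $z\ge1$, gives the running time.

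For an in-forest, reverse all arcs and give job $j$ the interval $[d-d(j),\,d-r(j)]$. The algorithm processes it within $[d-d(j),\,d-r(j)+\varepsilon d]$. The reflection $t\mapsto d+\varepsilon d-t$ places it within $[r(j),\,d(j)+\varepsilon d]$, as required. □

COROLLARY 1. *For problem $Q|tree,r(j),p(j)=u(j)-x(j),pmtn|(C_{\max},W)$, a $(1+\varepsilon,1)$-approximate frontier can be found in $m^{O_\varepsilon(\log\log m)}|I|^{O(1)}$ time. With $\kappa$ distinct speeds, the time is at most $f(\varepsilon,\kappa)|I|^{O(1)}$.*

*Proof.* Every makespan is at least $\max_jl(j)/s_1>0$. Zero cost is attainable with makespan $\max_jr(j)+\sum_ju(j)/s_1$. Cover this range by a geometric sequence of values $d$ with ratio $1+\varepsilon$; it has $O(|I|/\varepsilon)$ terms. Apply Theorem 2 with $d(j)=d$ for each term, and rescale $\varepsilon$. The time bounds follow from $K\le1+\min\{\kappa,\log_{1+\varepsilon}m\}$. □

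The proof uses linearity of the cost only through its monotonicity. Theorem 2 therefore also holds if the cost of each job is any nonincreasing function of $p(j)$ that can be evaluated in polynomial time.

## 5. Uniform machines, common release date: Polynomial-time algorithm.

Now let all release dates be zero. We use Theorem 2 only for a subforest with few leaves, which needs few machines. The remaining jobs are scheduled by Lemma 3.

Normalize the target makespan to $d=1$. For a subforest $F$, let $\mathrm{LP}(F)$ be the following version of the relaxation in [4]. The variable $y_{jh}\ge0$ is the time that job $j\in F$ spends on machine $M_h$. Minimize the compression cost of $F$ subject to

$$l(j)\le p(j)=\sum_hs_hy_{jh}\le u(j)\quad(j\in F),\qquad \sum_{j\in F}y_{jh}\le1\quad(1\le h\le m),$$

$$\sum_{j\in P}\sum_hy_{jh}\le1\quad\text{for every root-to-leaf path }P\text{ of }F.$$

Every schedule of makespan at most 1 gives a feasible solution.

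A solution defines a plan within $[0,1]$. Start each job as soon as its parent in $F$ ends, with roots starting at time zero, and run job $j$ at rate $s_h$ for time $y_{jh}$, for each $h$ in turn. This plan satisfies $\int a_k\le b_k$. Lemma 2 with slot length $\varepsilon/(n+1)$ turns it into a slotted plan within $[0,1+\varepsilon]$ with

$$\int a_k\le b_k+2\varepsilon. \tag{6}$$

Its total weight over all classes is at most $2K$. Put $\sigma=\varepsilon^2/K$ and $\eta=\varepsilon\sigma$. Call a job *heavy* if its operations and those of its successors have total weight greater than $\eta$.

ALGORITHM TWOPHASE.

INPUT: An out-forest with zero release dates, and the target $d=1$

OUTPUT: A schedule, or a report that the target cannot be met

**Step 1.** Set $H_0=\emptyset$.

**Step 2.** For $i$ from 1 to $1/\varepsilon$ do:

- **(a)** Solve $\mathrm{LP}(N\setminus H_{i-1})$ and form its slotted plan. Obtain $H_i$ by adding the heavy jobs of this plan to $H_{i-1}$.
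- **(b)** Schedule $H_i$ by Theorem 2, with common deadline 1, on the $\min\{m,2K^2/\varepsilon^4\}$ fastest machines.
- **(c)** Restrict the plan from (a) to $N\setminus H_i$. Apply Lemma 3 with $\Lambda=1$, and then Lemma 1. Delete processing beyond the amounts chosen by the linear program, and append the result to the schedule from (b).

**Step 3.** If (a) or (b) ever reports infeasibility, do the same. Otherwise output the cheapest schedule found.

THEOREM 3. *For in-forests and out-forests with zero release dates on uniform machines, a $(3+\varepsilon,1+\varepsilon)$-approximate frontier can be found in $f(\varepsilon)|I|^{O(1)}$ time. In particular, problem $Q|tree,pmtn|C_{\max}$ has a polynomial-time $(3+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.*

*Proof.* By time reversal, it suffices to consider out-forests. Let $S$ be a schedule of makespan at most 1, and let $W_S(X)$ be its cost on a set $X$ of jobs.

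Each $H_i$ is closed under taking predecessors. Each iteration adds at most $2K/\eta=2K^2/\varepsilon^3$ leaves. Hence at most $2K^2/\varepsilon^4$ jobs of $H_i$ ever run simultaneously. By (1), the restriction of $S$ to $H_i$ can be moved to the machines used in Step 2(b). That step therefore returns a schedule of length at most $1+\varepsilon$ and cost at most $W_S(H_i)$.

In Step 2(c), every tree has weight at most $\eta$. Lemma 3 and (6) give a plan within $[0,2+2\varepsilon]$ with $\bar a_k\le b_k+2\varepsilon$ and $\|e\|^2\le2\varepsilon^2$. Lemma 1 turns it into a schedule of length $2+O(\varepsilon)$. Its cost is at most the optimum of the linear program, and hence at most $W_S(N\setminus H_{i-1})$.

Iteration $i$ thus produces a schedule of makespan $3+O(\varepsilon)$ and cost at most

$$W(S)+W_S(H_i\setminus H_{i-1}).$$

The $1/\varepsilon$ sets $H_i\setminus H_{i-1}$ are disjoint, so one of them contributes at most $\varepsilon W(S)$.

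Step 2(b) uses $O_\varepsilon(\log^2m)$ machines and therefore has $O_\varepsilon(\log\log m)$ classes. The exponential factor in Theorem 2 is then at most $2^{O_\varepsilon((\log\log m)^2)}$, which is $O_\varepsilon(m)$. Trying the targets used in Corollary 1 and rescaling $\varepsilon$ completes the proof. □

## 6. Three identical machines: NP-hardness.

On identical machines, the problem is polynomially solvable with a tree and fixed processing times [14], and also with independent jobs and controllable processing times [17]. We show that the combination is hard.

Take an instance of PARTITION: positive integers $\alpha_1,\ldots,\alpha_\nu$ with sum $2A$, for which we must decide whether some subset has sum $A$. Put $U=6A$ and $R=3(\nu+1)$.

Create a chain $F_0,E_1,F_1,\ldots,E_\nu,F_\nu$. For $1\le i\le\nu$, give $F_{i-1}$ another child $H_i$. Call these the *main jobs*. Job $F_0$ has fixed length $U$, and the others are as follows.

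| Job | Processing time | Range | Unit compression cost |
|---|---|---|---|
| $E_i$ | $U+\alpha_i-x_i$ | $0\le x_i\le\alpha_i$ | $2R-4i+1$ |
| $H_i$ | $U+\alpha_i-y_i$ | $0\le y_i\le\alpha_i$ | $2i+1$ |
| $F_i$ | $U-\alpha_i/2-z_i$ | $-\alpha_i\le z_i\le\alpha_i$ | $2R-4i$ |

For $1\le i\le\nu$, attach to each of $F_{i-1}$, $E_i$, and $H_i$ a *bundle* of three leaves, each of fixed length $U/3$. There are three machines of speed 1, and the deadline is

$$d=U+\sum_{i=1}^\nu(2U+\alpha_i/2)-A/2.$$

Fix the processing times, and run every main job as early as possible. Let $t_i$ be the completion time of $F_{i-1}$, for $1\le i\le\nu+1$. Job $H_i$ ends before $t_{i+1}$, so at most two main jobs run at once.

Let $Q(t)$ be the processing of main jobs after time $t$ plus the total length of the bundles released at or after $t$. Put

$$\psi(t)=3(d-t)-Q(t),\qquad v_i=\psi(t_i).$$

LEMMA 8. *The chosen processing times admit a schedule of makespan at most $d$ if and only if*

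$$v_i\ge0\quad(1\le i\le\nu+1),\qquad v_i+\max\{x_i,y_i\}\ge\alpha_i\quad(1\le i\le\nu). \tag{7}$$

*Proof.* We first show that a schedule exists if and only if $\psi\ge0$ on $[0,t_{\nu+1}]$. For necessity, the chain forces $t_{\nu+1}\le d$, and no schedule can perform the processing counted in $Q(t)$ before time $t$.

For sufficiency, keep the main jobs at their earliest times. By (1), the three leaves of a bundle can share all the free machines equally. The bundles thus behave as preemptive jobs on a single machine of varying speed. They meet their common deadline if, for every $t$, those released at or after $t$ fit into the free capacity of $[t,d]$. This is the condition $\psi(t)\ge0$.

The function $\psi$ falls at rate 2 when one main job runs and at rate 1 when two run. It jumps up by $U$ just after each release of a bundle. When the first of $E_i$ and $H_i$ ends, its value is

$$v_i+U-\min\{p(E_i),p(H_i)\}=v_i+\max\{x_i,y_i\}-\alpha_i.$$

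If this is nonnegative, the ensuing jump keeps $\psi$ nonnegative until the other job ends, at most $\alpha_i$ later. After that, $\psi$ decreases to $v_{i+1}$. On $[0,t_1]$ it decreases to $v_1$. Hence $\psi\ge0$ is equivalent to (7). □

THEOREM 4. *For an out-tree with controllable processing times and zero release dates on three identical machines, it is NP-hard to decide whether a preemptive schedule meets given bounds on both $C_{\max}$ and $W$. The same holds for an in-tree.*

*Proof.* Put $X=\sum_i(x_i+z_i)$ and $Y=\sum_iy_i$. Three bundles are released in $[t_i,t_{i+1})$, so

$$v_{i+1}-v_i=3U+p(H_i)-2\bigl(p(E_i)+p(F_i)\bigr)=2(x_i+z_i)-y_i. \tag{8}$$

Also $v_{\nu+1}=3(d-t_{\nu+1})=3X-3A/2$. Summing (8) and eliminating $X$ gives

$$Y=A+v_1-v_{\nu+1}/3. \tag{9}$$

Job $F_i$ is compressed by $\alpha_i+z_i$. Define $W_0=RA+\sum_i(2R-4i)\alpha_i$. Substituting (8) and then (9) into the total cost, we obtain

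$$\begin{aligned}
W&=W_0-RA+\sum_{i=1}^\nu(R-2i)(v_{i+1}-v_i)+RY+\sum_{i=1}^\nu(x_i+y_i)\\
&=W_0+\sum_{i=1}^\nu(x_i+y_i)+2\sum_{i=1}^{\nu+1}v_i.
\end{aligned}$$

By (7), every schedule that meets the deadline has $W\ge W_0+2A$. Equality forces all $v_i$ to be zero and each pair $(x_i,y_i)$ to be $(\alpha_i,0)$ or $(0,\alpha_i)$. Then (9) gives $Y=A$, so the indices with $y_i=\alpha_i$ solve PARTITION.

Conversely, given a subset with sum $A$, take $(x_i,y_i)=(0,\alpha_i)$ on the subset and $(x_i,y_i)=(\alpha_i,0)$ elsewhere. Set $z_i=y_i/2-x_i$. By (8), all $v_i$ are equal. Since $X=A/2$, they are all zero. Thus (7) holds and $W=W_0+2A$.

Reversing time gives the statement for in-trees. □

## 7. Conclusion.

Tree precedence constraints make the exact time–cost trade-off NP-hard on three identical machines. Nevertheless, the trade-off can be approximated arbitrarily well, in quasi-polynomial time, on any number of uniform machines. The method has three stages.

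*Stage* 1. Replace the submodular capacity conditions by logarithmically many additive load functions.

*Stage* 2. Bound these loads only on average, in $O_\varepsilon(\log m)$ windows in total, and choose the processing amounts and the rates together by dynamic programming.

*Stage* 3. Cut the resulting plan at moving height thresholds, smooth each cell separately, and run the cells in a pipeline.

We have not obtained a polynomial-time approximation scheme for arbitrary speeds. The factor $m^{O_\varepsilon(\log\log m)}$ arises only in Stage 2, since Stage 3 is polynomial for fixed $\varepsilon$. Removing that factor is the most immediate open question. Another is whether Theorem 1 has a counterpart without preemption, as Lemmas 1, 3, and 5 rely on interrupting jobs.
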